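\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\nor}[1]{\lVert #1 \rVert}

\title[Gaussian Approximation of Deep Networks by Reflection]{Quantitative Gaussian Approximation of Deep Neural Networks by a Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 60G15, 68T07}
\keywords{Random neural networks, Gaussian coupling, Wasserstein distance}

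\begin{document}

\begin{abstract}
Basteri and Trevisan estimated the quadratic Wasserstein distance between a deep neural network with Gaussian parameters, evaluated at finitely many inputs, and its infinite-width limit. We give a short proof of their theorem, with the same assumptions and the same constants. The Gaussian limit is built from the weights of the network by one explicit reflection per layer, and a covariance computation gives both its law and the cost of the reflection. The proof needs no matrix square roots, no perturbation inequality, and no property of the Wasserstein distance besides its definition.
\end{abstract}

\maketitle

\section{Introduction}

Much of the mathematical theory of deep learning concerns networks of infinite width, for which explicit computations are possible. To apply it to an actual network, one has to know how much is lost in the limit. This note is about the most basic estimate of that kind, which concerns the network before any training has taken place.

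\subsection{Random neural networks}
A network with random parameters serves both as a Bayesian prior and as the starting point of gradient descent. Neal \cite{Nea96} found that, with one hidden layer and properly scaled weights, it tends to a Gaussian process as the width grows. The same holds at any fixed depth \cite{Mat18,Lee18,Han23}. The first rate of convergence for deep networks is due to Basteri and Trevisan \cite{BT24}. It holds for every Lipschitz activation, every choice of widths and every finite set of inputs, even when the limiting covariance is singular.

\subsection{Our contribution}
We give a simpler proof of their result, which reads as follows. Definitions are in Section~\ref{sec:notation}, and the version with general variances and explicit constants is Theorem~\ref{thm:precise}.

\begin{theorem}[Basteri--Trevisan]\label{thm:main}
Let $f^{(L)}:\R^{n_0}\to\R^{n_L}$ be a fully connected network with layer sizes $n_0,\dots,n_L$ and Lipschitz activation $\sigma$. Let its weights $W^{(\ell)}_{i,j}$ and biases $b^{(\ell)}_i$ be independent centered Gaussian variables, of variance $1/n_\ell$ and $1$ respectively. For any inputs $\X=\{x_1,\dots,x_k\}\subseteq\R^{n_0}$,
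\begin{equation}\label{eq:main}
\W_2\bigl(f^{(L)}[\X],\,\N_{n_L}(K^{(L)})\bigr)\le C\sqrt{n_L}\,\sum_{\ell=1}^{L-1}\frac1{\sqrt{n_\ell}}.
\end{equation}
Here $\N_{n_L}(K^{(L)})$ is the law of $n_L$ independent centered Gaussian vectors with the infinite-width covariance $K^{(L)}\in\R^{k\times k}$, and $C\in(0,\infty)$ depends only on $\sigma$, $\X$ and $L$.
\end{theorem}

The idea can be seen with a single input. Given the previous layer, a neuron without its bias is a centered Gaussian variable $Y$, whose variance $S$ is close to the desired value $K$. The obvious way to correct the variance is to multiply $Y$ by $\sqrt{K/S}$. With several inputs, this leads one to compare the square roots of two matrices that need not commute or be invertible. Instead, take an independent centered Gaussian $Z$ of variance $K$, and reflect it about its conditional mean given $Y+Z$:
\begin{equation}\label{eq:idea}
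H=2\,\EE[Z\mid Y+Z]-Z=\frac{2K}{S+K}\,(Y+Z)-Z .
\end{equation}
A Gaussian law is symmetric about its mean, so $H$ has the law of $Z$. On the other hand,
\[
Y-H=\frac{S-K}{S+K}\,(Y+Z),\qquad\text{so}\qquad \EE(Y-H)^2=\frac{(S-K)^2}{S+K}.
\]
This computation involves only linear regression, and it works equally well for matrices. Applying it once in each layer proves the theorem.

\subsection{Related literature}
The simplest earlier proof of Theorem~\ref{thm:main} known to us is the original one, and we keep its outline. From \cite{BT24} come the induction over layers, the splitting of the error into an inherited term and a sampling term, the Lipschitz estimate of the former, and the observation that a sample covariance vanishes on the kernel of its mean.

The difference lies in the sampling term, where the Gaussian approximation actually takes place. In \cite{BT24} it is treated in four steps. Convexity of $\W_2^2$ reduces the problem to two Gaussian laws. Their distance is bounded through the square roots of their covariances. The square roots are compared by an inequality quoted from van Hemmen and Ando \cite{HA80}. Finally, a block decomposition extends that inequality to the singular matrices at hand. We replace these steps with the matrix form of \eqref{eq:idea}, proved in full in Section~\ref{sec:lemma}. Since the coupling is given by a formula, we also dispense with the triangle inequality for $\W_2$ and with its monotonicity under convolution.

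Later works have aimed at sharper or more general statements. Stein's method gives bounds in other distances \cite{Apo24,Fav25}. For non-degenerate limiting covariances, the rate improves to the inverse of the width \cite{Tre23,CP25}. Non-Gaussian weights are treated in \cite{Cel26,GKR26}, and functional bounds in \cite{Fav25,WAG26}. In \cite{AMT26}, general tensor programs are coupled with their limits line by line, after a reduction to the non-degenerate case.

The reflection itself is classical. It is the extreme case of Adler's over-relaxation step in Monte Carlo simulation \cite{Adl81}. Formula \eqref{eq:idea} also gives an outgoing momentum in the elastic collision of two particles with masses $S$, $K$ and momenta $Y$, $Z$. The covariance between $Y$ and $H$ is the harmonic mean of $S$ and $K$, which for matrices is twice the parallel sum of \cite{AD69}. A trace bound close to the one in Lemma~\ref{lem:reflection}, for the difference of two square roots, is due to Eldan, Mikulincer and Zhai \cite{EMZ20}. What we have not found elsewhere is the use of this reflection to couple a network with its limit. None of the works cited here is needed in the proof.

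\subsection{Extensions and future work}
The same coupling approximates all the layers at once by independent Gaussian matrices, and works for Wasserstein distances of any finite order. For bounded activations and for ReLU, it gives constants that stay bounded when the covariance degenerates. It does not give the faster rate of \cite{Tre23,CP25}, and it would be interesting to have an equally short proof of that rate.

\subsection{Structure of the paper}
Section~\ref{sec:notation} contains the definitions. The induction is carried out in Section~\ref{sec:proof}, and its only lemma is proved in Section~\ref{sec:lemma}. Section~\ref{sec:remarks}, which is not part of the proof, justifies the extensions just mentioned.

\section{Notation}\label{sec:notation}

Elements of $\R^k$ are row vectors, and $\one=(1,\dots,1)\in\R^k$. We write $\nor{A}$ for the Frobenius norm of a matrix, and $\nor{A}_{L^p}=(\EE\nor{A}^p)^{1/p}$ when $A$ is random. Symmetric matrices are ordered as quadratic forms.

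For a symmetric $M\ge0$, let $\lambda^+(M)$ be its least positive eigenvalue, with $\lambda^+(0)=\infty$. The pseudo-inverse $M^\dagger$ inverts $M$ on its range and vanishes on its kernel. Thus $M^\dagger$ is symmetric, $M^\dagger MM^\dagger=M^\dagger$, and $M^\dagger M$ is the orthogonal projection onto the range of $M$.

\subsection{Gaussian matrices}
We denote by $\N_m(M)$ the law of an $m\times k$ matrix whose rows are independent centered Gaussian vectors with covariance $M$. The rows lie almost surely in the range of $M$, and the squared norm of the matrix has mean $m\tr M$. If $W\in\R^{m\times n}$ has independent centered Gaussian entries of variance $c/n$ and $A\in\R^{n\times k}$ is deterministic, then
\begin{equation}\label{eq:WA}
WA\sim\N_m\Bigl(\frac cn\,A^\top A\Bigr),\qquad\text{hence}\qquad \EE\nor{WA}^2=\frac{cm}{n}\,\nor{A}^2 .
\end{equation}

\subsection{Wasserstein distance}
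For two laws $\mu$, $\nu$ on $\R^{m\times k}$, the distance $\W_2(\mu,\nu)$ is the infimum of $\nor{A-B}_{L^2}$ over all jointly defined $A\sim\mu$ and $B\sim\nu$. A random matrix appearing as an argument of $\W_2$ stands for its law.

\subsection{Deep neural networks}
Fix sizes $n_0,\dots,n_L\ge1$ and a function $\sigma:\R\to\R$ with Lipschitz constant $\Lip(\sigma)$, acting entrywise on matrices. For $0\le\ell<L$, the entries of the weight matrix $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and of the bias column $b^{(\ell)}\in\R^{n_{\ell+1}\times1}$ are centered Gaussian variables, with variances $c_w^{(\ell)}/n_\ell\ge0$ and $c_b^{(\ell)}\ge0$ respectively. All these entries are independent.

We regard $\X$ as the $n_0\times k$ matrix whose columns are the inputs. The values of the $\ell$-th layer at these inputs form the $n_\ell\times k$ matrix $f^{(\ell)}=f^{(\ell)}[\X]$, given by
\[
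f^{(1)}=W^{(0)}\X+b^{(0)}\one,\qquad f^{(\ell+1)}=W^{(\ell)}\sigma(f^{(\ell)})+b^{(\ell)}\one .
\]

\subsection{Neural network Gaussian processes}
On $\X$, the Gaussian process associated with the $\ell$-th layer has law $\N_{n_\ell}(K^{(\ell)})$, where
\[
K^{(1)}=\frac{c_w^{(0)}}{n_0}\,\X^\top\X+c_b^{(0)}\one^\top\one
\]
and the other covariances are defined recursively. Take a row vector $g_\ell\sim\N_1(K^{(\ell)})$ and put
\[
a_\ell=\sqrt{c_w^{(\ell)}}\,\sigma(g_\ell),\qquad K_0^{(\ell+1)}=\EE[a_\ell^\top a_\ell],\qquad K^{(\ell+1)}=K_0^{(\ell+1)}+c_b^{(\ell)}\one^\top\one .
\]
Since $\sigma$ grows at most linearly, $a_\ell$ has moments of all orders. Hence
\begin{equation}\label{eq:C}
C^{(\ell+1)}=\frac{\nor{a_\ell^\top a_\ell-K_0^{(\ell+1)}}_{L^2}}{\sqrt{\lambda^+(K_0^{(\ell+1)})}}
\end{equation}
is finite. It depends only on $\sigma$, $\X$ and $(c_w^{(i)},c_b^{(i)})_{i=0}^{\ell}$.

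\section{Proof of Main Result}\label{sec:proof}

Enlarge the probability space of the network with matrices
\[
Z^{(\ell)}\sim\N_{n_{\ell+1}}(K_0^{(\ell+1)}),\qquad 1\le\ell<L,
\]
independent of each other and of the parameters. Let $\F_\ell$ be the $\sigma$-algebra generated by all the $W^{(j)}$, $b^{(j)}$ and $Z^{(j)}$ with $j<\ell$.

\begin{theorem}\label{thm:precise}
For $\ell=1,\dots,L$ there is an $\F_\ell$-measurable matrix $G^{(\ell)}\sim\N_{n_\ell}(K^{(\ell)})$ such that
\begin{equation}\label{eq:precise}
\nor{f^{(\ell)}-G^{(\ell)}}_{L^2}\le\sqrt{n_\ell}\,\sum_{i=1}^{\ell-1}\frac{C^{(i+1)}}{\sqrt{n_i}}\prod_{j=i+1}^{\ell-1}\Bigl(\Lip(\sigma)\sqrt{c_w^{(j)}}\Bigr).
\end{equation}
In particular, the right-hand side bounds $\W_2\bigl(f^{(\ell)},\N_{n_\ell}(K^{(\ell)})\bigr)$.
\end{theorem}

\begin{remark}
The last assertion is \cite[Theorem 3.1]{BT24}, and \eqref{eq:C} is the constant obtained there, with the factor $c_w^{(\ell)}$ written out. Theorem~\ref{thm:main} is the case $\ell=L$ and $c_w^{(j)}=c_b^{(j)}=1$, with any $C>0$ that is at least $C^{(i+1)}\Lip(\sigma)^{L-1-i}$ for all $1\le i<L$.
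\end{remark}

The proof is by induction, and uses the following matrix form of \eqref{eq:idea}.

\begin{lemma}\label{lem:reflection}
Let $S\ge0$ be a random symmetric $k\times k$ matrix with finite mean $K$, measurable with respect to a $\sigma$-algebra $\F$. Suppose that, given $\F$, the matrices $Y$ and $Z$ are independent with laws $\N_m(S)$ and $\N_m(K)$. Then
\begin{equation}\label{eq:H}
H=2(Y+Z)(S+K)^\dagger K-Z
\end{equation}
has law $\N_m(K)$ given $\F$, and almost surely
\begin{equation}\label{eq:cost}
\EE\bigl[\nor{Y-H}^2\bigm|\F\bigr]=m\tr\bigl((S-K)(S+K)^\dagger(S-K)\bigr)\le\frac{m\,\nor{S-K}^2}{\lambda^+(K)} .
\end{equation}
\end{lemma}

\noindent\emph{Base case.} Take $G^{(1)}=f^{(1)}$, which has the required law by \eqref{eq:WA}.

\medskip
\noindent\emph{Induction step.} Suppose that $G^{(\ell)}$ has been constructed for some $\ell<L$, and set
\[
Y=W^{(\ell)}\sigma(G^{(\ell)}),\qquad S=\frac{c_w^{(\ell)}}{n_\ell}\,\sigma(G^{(\ell)})^\top\sigma(G^{(\ell)}).
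\]
By \eqref{eq:WA}, the law of $Y$ given $\F_\ell$ is $\N_{n_{\ell+1}}(S)$. The matrix $S$ is an average of $n_\ell$ independent copies of $a_\ell^\top a_\ell$, one for each row of $G^{(\ell)}$. Its mean is therefore $K=K_0^{(\ell+1)}$, and
\begin{equation}\label{eq:variance}
\nor{S-K}_{L^2}=\nor{a_\ell^\top a_\ell-K}_{L^2}/\sqrt{n_\ell}.
\end{equation}
Apply Lemma~\ref{lem:reflection} with $\F=\F_\ell$ and $Z=Z^{(\ell)}$, and define
\[
G^{(\ell+1)}=H+b^{(\ell)}\one .
\]
This matrix is $\F_{\ell+1}$-measurable. It has law $\N_{n_{\ell+1}}(K^{(\ell+1)})$, because $b^{(\ell)}$ is independent of $H$. The biases cancel in the difference
\begin{equation}\label{eq:split}
f^{(\ell+1)}-G^{(\ell+1)}=W^{(\ell)}\bigl(\sigma(f^{(\ell)})-\sigma(G^{(\ell)})\bigr)+(Y-H).
\end{equation}

\noindent\emph{First term.} By \eqref{eq:WA}, applied given $\F_\ell$, and the Lipschitz property, its $L^2$ norm is at most
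\[
\Lip(\sigma)\sqrt{c_w^{(\ell)}n_{\ell+1}/n_\ell}\;\nor{f^{(\ell)}-G^{(\ell)}}_{L^2}.
\]

\noindent\emph{Second term.} By \eqref{eq:cost} and \eqref{eq:variance}, its $L^2$ norm is at most $C^{(\ell+1)}\sqrt{n_{\ell+1}/n_\ell}$.

\medskip
\noindent\emph{Conclusion.} The numbers $e_\ell=\nor{f^{(\ell)}-G^{(\ell)}}_{L^2}/\sqrt{n_\ell}$ thus satisfy
\[
e_1=0,\qquad e_{\ell+1}\le\Lip(\sigma)\sqrt{c_w^{(\ell)}}\;e_\ell+\frac{C^{(\ell+1)}}{\sqrt{n_\ell}},
\]
and iterating gives \eqref{eq:precise}.\qed

\section{Proof of Lemma \ref{lem:reflection}}\label{sec:lemma}

Condition on $\F$, so that $S$ is fixed. Formula \eqref{eq:H} applies the same linear map to each of $m$ independent pairs of Gaussian rows, so we may take $m=1$. The vector $U=Y+Z$ has covariance $M=S+K$, and its covariance with $Z$ is $K$. Hence $H=2UM^\dagger K-Z$ is centered Gaussian with covariance
\[
4KM^\dagger MM^\dagger K-4KM^\dagger K+K=K .
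\]
Since $U$ lies in the range of $M$, we have $U=UM^\dagger M$, and so
\[
Y-H=U-2UM^\dagger K=UM^\dagger(S-K).
\]
This vector has covariance $(S-K)M^\dagger(S-K)$, which gives the equality in \eqref{eq:cost}.

For the inequality, drop the conditioning. If $v\in\ker K$, the non-negative variable $vSv^\top$ has mean zero, so $vS=0$ almost surely. Letting $v$ run through a basis, we see that $M$ almost surely vanishes on $\ker K$. On the orthogonal complement, $M\ge K\ge\lambda^+(K)\,\Id$. Therefore $M^\dagger\le\Id/\lambda^+(K)$.\qed

\section{Some remarks on the coupling}\label{sec:remarks}

We keep the notation of the induction step.

\subsection{All layers at once}
The law of $G^{(\ell+1)}$ given $\F_\ell$ is the deterministic law $\N_{n_{\ell+1}}(K^{(\ell+1)})$. So the matrices $G^{(1)},\dots,G^{(L)}$, which satisfy \eqref{eq:precise} on a single probability space, are mutually independent.

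\subsection{Constants without the least eigenvalue}
The matrices $S+K\ge K$ have the same kernel, and inversion reverses the order of positive definite matrices. Hence $(S+K)^\dagger\le K^\dagger$. Use this in the equality in \eqref{eq:cost}, write $a=a_\ell$, and expand $S-K$ as an average of independent centered terms. We find that Theorem~\ref{thm:precise} remains true with $C^{(\ell+1)}$ replaced by the constant $\widehat C\le C^{(\ell+1)}$ given by
\[
\widehat C^{\,2}=\EE\tr\bigl((a^\top a-K)K^\dagger(a^\top a-K)\bigr)=\EE\bigl[\nor{a}^2\,aK^\dagger a^\top\bigr]-\tr K .
\]
(One could also reach this constant by inserting the trace bound of \cite{EMZ20} into the proof of \cite{BT24}.) Now $\EE[aK^\dagger a^\top]=\operatorname{rank}K\le k$. For a bounded activation, it follows that
\[
\widehat C^{\,2}\le k^2\,c_w^{(\ell)}\sup|\sigma|^2 .
\]

Suppose instead that $\sigma(tz)=t\sigma(z)$ for all $t\ge0$, as for ReLU. Write $g_\ell=\rho\,\theta B$, where $B\in\R^{k\times k}$ satisfies $B^\top B=K^{(\ell)}$, and $\rho$, $\theta$ are the norm and the direction of a standard Gaussian vector in $\R^k$. Then $a=\rho u$, where $u$ is independent of $\rho$ and $\nor{u}^2\le c_w^{(\ell)}\Lip(\sigma)^2\lambda_{\max}(K^{(\ell)})$. Since $\EE\rho^4=(k+2)\,\EE\rho^2$,
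\[
\widehat C^{\,2}\le(k+2)\,\EE\bigl[\nor{u}^2\,aK^\dagger a^\top\bigr]\le k(k+2)\,c_w^{(\ell)}\Lip(\sigma)^2\lambda_{\max}(K^{(\ell)}).
\]
In both cases the constant in \eqref{eq:main} can be chosen uniformly over all $k$-tuples of inputs in a bounded set, however close they are to each other.

\subsection{Higher moments}
Let $2\le p<\infty$ and let $\gamma_p$ be the $L^p$ norm of a standard normal variable. Every centered Gaussian matrix $\Gamma$ satisfies $\nor{\Gamma}_{L^p}\le\gamma_p\nor{\Gamma}_{L^2}$, by Minkowski's inequality in $L^{p/2}$ for its squared entries. Both terms in \eqref{eq:split} are centered Gaussian given $\F_\ell$. So, if $e_\ell$ is defined with the $L^p$ norm,
\[
e_{\ell+1}\le\gamma_p\Bigl(\Lip(\sigma)\sqrt{c_w^{(\ell)}}\;e_\ell+\nor{S-K}_{L^p}\big/\sqrt{\lambda^+(K)}\Bigr).
\]
By the Marcinkiewicz--Zygmund inequality, the average of $n$ independent copies of a centered real variable $\xi$ has $L^p$ norm at most $c_p\nor{\xi}_{L^p}/\sqrt n$, where $c_p$ depends only on $p$. Applying this to the entries of $S-K$ gives \eqref{eq:main} for the Wasserstein distance of order $p$, with $C$ depending also on $p$. For earlier bounds in these distances, see \cite{Tre23,AMT26}.

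\end{document}
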